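# THE OPTIMAL QUADRATIC-GROWTH CONDITION NUMBER OF PENALTY FUNCTIONS WITH A RANDOM OBJECTIVE PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Hu and Dang introduced the penalty functions $Q(f_0(x)-M)+\sum_iP(f_i(x))$ and left the choice of $P$ and $Q$ open. We determine how far this choice can reduce the ratio $\kappa$ of curvature to quadratic growth, for residuals between $\epsilon$ and $1$. We consider suitably scaled $C^1$ problems with an exact $\ell_1$ penalty, an interval of feasible objective values, and a compact set of near-solutions on which $\nabla f_0\ne0$. Let $M$ be uniform on a unit interval and fix $p\in(0,1)$. If $Q$ is convex, attaining the ratio $\kappa$ with probability $p$ requires $\kappa=\Omega(1/\epsilon)$. An explicit nonconvex $Q$ attains
$$\kappa=(1+o(1))\left(\frac{\log_2(1/\epsilon)}{\ln(1/p)}\right)^2 .$$
No exterior penalty with Lipschitz gradient that uses only objective and constraint values does better, even in the leading constant. For $\epsilon=0$ and every $\kappa>3$, we also find the largest possible Hausdorff dimension of the set of successful parameters. The gain concerns global minimization of the subproblems, which have non-optimal stationary points.

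*Key words and phrases.* Penalty function, objective parameter, condition number, lower bound, Cantor set.

## 1. Introduction.

Let $f_0,\dots,f_m:R^n\to R$, and consider the program
$$
(P)\qquad \min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\ i\in I=\{1,\dots,m\}.
$$
We write $X$ for its feasible set and assume that it has an optimal solution $x^*$, with value $f^*$.

Zangwill's function $f_0+\rho\sum_i\max\{f_i,0\}$ [15] can be exact for a finite $\rho$, and its kink is essential for this [1]. The quadratic penalty $f_0+\rho\sum_i\max\{f_i,0\}^2$ is smooth, but accuracy $\epsilon$ generally needs $\rho$ of order $1/\epsilon$. Its condition number then grows at the same rate [11].

The standard remedies use more than the values $f_i(x)$. Differentiable exact penalties such as that of [3] contain multiplier estimates. The function of Huyer and Neumaier [7] has an extra variable and is singular where that variable vanishes; see Dolgopolik [4].

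Morrison [10] replaced the large weight by a guess $M$ of the optimal value. Meng, Hu and Dang [9] extended his least squares function to
$$
F(x,M)=Q(f_0(x)-M)+\sum_{i\in I}P(f_i(x)).\tag{1}
$$
Here $Q$ is positive except at $Q(0)=0$ and strictly increasing on $[0,\infty)$. The function $P$ vanishes on $(-\infty,0]$ and is positive elsewhere. They call $M$ *appropriate* if a minimizer of (1) solves (P), and their OPFA algorithm searches for such an $M$ by bisection. Exactness of functions of this kind is studied further in [8].

The purpose of (1) is to keep smoothness without the numerical difficulties of a large weight. Remark 2 of [9] stresses the choice of $(P,Q)$, and the experiments there suggest that a suitable $Q$ helps. We ask how much conditioning any choice can gain when $f^*$ is unknown.

We call $M$ *$(\kappa,\epsilon)$-appropriate* if the subproblem has quadratic-growth condition number at most $\kappa$ down to residual $\epsilon$ (Definition 2.2). For $\kappa>3$, put
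$$
d(\kappa)=\left(1+\log_2\frac{\sqrt{\kappa+1}-1}{\sqrt{\kappa+1}-2}\right)^{-1}.\tag{2}
$$
For every problem satisfying assumptions (A1) and (A2) below, we prove the following.

- For fixed $\kappa$, the largest possible measure of the $(\kappa,\epsilon)$-appropriate parameters in a unit interval is $\epsilon^{1-d(\kappa)+o(1)}$. For convex $Q$ it is $O(\kappa\epsilon)$.
- The least $\kappa$ for which this measure reaches a fixed $p\in(0,1)$ is asymptotic to $(\log_2(1/\epsilon)/\ln(1/p))^2$. Making the whole interval appropriate needs $\kappa=\Omega(1/\epsilon)$.
- The $(\kappa,0)$-appropriate parameters have Hausdorff dimension at most $d(\kappa)$, and this value is attained.

The construction has the form (1) and depends only on $\kappa$. The impossibility results also cover nonseparable penalties, and penalties tailored to the problem. We know of no earlier bound below order $1/\epsilon$ in this setting, and of no earlier lower bound that allows nonconvex $Q$.

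Several ingredients are classical. Integrating a function that vanishes on a Cantor set is a standard way to produce many critical points. The link between gap lengths and dimension goes back to Besicovitch and Taylor [2]. Our Lemma 3.2 resembles dimension bounds for porous sets [13], although porosity alone gives codimension of order $1/\kappa$ here, in place of the correct $1/\sqrt\kappa$. Its proof follows the Bellman function method [14].

Section 2 gives the construction and an algorithm. Section 3 proves that the construction is optimal, and Section 4 evaluates the bounds on an example.

## 2. A well-conditioned penalty function with objective parameters.

As in [9], subproblems are posed on a set $Y$ with $X\subset Y\subset R^n$. Define the violation and the residual by
$$
v(x)=\Big(\sum_{i\in I}\max\{f_i(x),0\}^2\Big)^{1/2},\qquad
\mathcal R(x)=\big(\max\{f_0(x)-f^*,0\}^2+v(x)^2\big)^{1/2}.
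$$
Thus $\mathcal R(x)=0$ exactly when $x$ solves (P). We write $|E|$ for Lebesgue outer measure. Throughout we assume

**(A1)** $f^*-f_0(x)\le v(x)/2$ for all $x\in Y$.

If Zangwill's function is exact on $Y$ with weight $\rho>0$, then (A1) holds after the constraints are multiplied by $2\rho\sqrt m$. This factor does not depend on $\epsilon$.

**Definition 2.1.** A *normalized penalty* is a function
$$F(x,M)=\Phi(f_0(x)-M,f_1(x),\dots,f_m(x)),$$
where $\Phi:R\times R^m\to R$ has a $2$-Lipschitz gradient and $\Phi(u,y)=\Phi(u,0)$ whenever $y\le0$. We write $Q(u)=\Phi(u,0)$.

After multiplication by a positive constant, this class includes the quadratic penalty and every function (1) with Lipschitz $P'$ and $Q'$.

**Definition 2.2.** Let $F$ be a normalized penalty and $0\le\epsilon\le1$. A parameter $M$ is *$(\kappa,\epsilon)$-appropriate* if $F_*=\inf_YF(\cdot,M)$ is finite and
$$
F(x,M)-F_*\ge\frac{\min\{\mathcal R(x),1\}^2}{\kappa}\qquad\text{for all }x\in Y\text{ with }\mathcal R(x)\ge\epsilon .\tag{3}
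$$
The set of these parameters is denoted by $\mathcal M(\kappa,\epsilon)$.

So $\kappa$ is the usual ratio of smoothness to quadratic growth [12], measured in the space of function values. For a linear program, $\mathcal R(x)$ is comparable to the distance from $x$ to the solution set [6].

If (3) holds with $\epsilon>0$, every point with $F(x,M)<F_*+\epsilon^2/\kappa$ has residual below $\epsilon$. If it holds with $\epsilon=0$, every minimizer solves (P). Morrison's function has $\kappa=1$ at the unknown parameter $M=f^*$.

Fix $\kappa>3$ and set
$$
g=\frac1{\sqrt{\kappa+1}-1},\quad r=\frac{1-g}2,\quad c=\frac2{\kappa-1},\quad d=d(\kappa),\quad\theta=\theta(\kappa)=1-d .
$$
Then $0<r<1/2$ and $0<d<1$. From (2) and the identity $\kappa g^2=1+2g$ we obtain
$$
2r^d=1,\qquad 2r=r^\theta,\qquad c(1-2r^2)=g^2.\tag{4}
$$

Let $C\subset[0,1]$ be the Cantor set with $C=rC\cup(1-r+rC)$. Its Hausdorff dimension is $d$ [5]. With $\lambda=r/(1-r)$, define
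$$
K=\bigcup_{j=0}^\infty(j+\lambda C),\qquad
Q(t)=2\int_0^{|t|}\operatorname{dist}(u,K)\,du,\qquad P(t)=\max\{t,0\}^2.\tag{5}
$$
The set $K$ is closed and nowhere dense, so $Q$ is strictly increasing on $[0,\infty)$. Since $0\in K$, the derivative $Q'$ is $2$-Lipschitz on $R$. Hence (5) meets the requirements of [9] and gives a normalized penalty.

A *gap* of a closed set $E\subset R$ is a bounded component of its complement. For $a\le b$ in $E$, let $\sigma_E(a,b)$ be the sum of the squared lengths of the gaps in $[a,b]$. Integrating over each gap gives
$$
2\int_a^b\operatorname{dist}(u,E)\,du=\tfrac12\sigma_E(a,b).\tag{6}
$$

**Lemma 2.1.** *Let $Q$ be given by (5) and let $j\ge0$ be an integer. If $a\in j+\lambda C$ and $a\le b\le j+1+\lambda$, then $Q(b)-Q(a)\ge(b-a)^2/\kappa$.*

*Proof.* We first show that
$$\Delta=\sup\{c(b-a)^2-\sigma_C(a,b): a,b\in C,\ a\le b\}$$
is zero. Clearly $0\le\Delta\le c$. If $a$ and $b$ lie in the same half of $C$, the expression is at most $r^2\Delta$. Otherwise put $x=r-a$ and $y=b-(1-r)$, both in $[0,r]$. The expression is then at most
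$$2r^2\Delta+c\,[(x+y+g)^2-x^2-y^2]-g^2 .$$
The bracket increases in $x$ and $y$, so it is at most $1-2r^2$. By (4), $\Delta\le2r^2\Delta$, and thus $\Delta=0$.

Now $K\cap[j,j+1+\lambda]=j+(1-r)^{-1}C$. By scaling and (6),
$$Q(b)-Q(a)\ge\frac{(b-a)^2}{\kappa-1}\qquad\text{if }b\in K.$$
Suppose instead that $b$ lies in a gap $(\alpha,\beta)$. On the left half of the gap, the Cauchy–Schwarz inequality gives
$$
Q(b)-Q(a)\ge\frac{(\alpha-a)^2}{\kappa-1}+(b-\alpha)^2\ge\frac{(b-a)^2}\kappa .
$$
On the right half, $b\mapsto Q(b)-Q(a)-(b-a)^2/\kappa$ is concave. It is nonnegative at the midpoint and at $\beta$, hence between them. □

**Theorem 2.2.** *Assume (A1), let $\kappa>3$, and let $F$ be given by (1) and (5).*

*(i) $f^*-K\subset\mathcal M(\kappa,0)$.*

*(ii) For $0<\epsilon\le1$ and every unit interval $J\subset(-\infty,f^*]$, the set $\mathcal M(\kappa,\epsilon)\cap J$ contains a finite union of intervals of total length at least*
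$$
q(\kappa,\epsilon)=\left(\frac{r^2\epsilon}{2\kappa}\right)^{\theta(\kappa)}.
$$

*Proof.* Let $0\le\epsilon\le1$ and suppose that
$$
t=a+\xi\le j+\lambda,\qquad a\in j+\lambda C,\qquad 0\le\xi\le\epsilon/\kappa .\tag{7}
$$
We show that $M=f^*-t$ satisfies (3). Take $x\in Y$ with $\mathcal R=\mathcal R(x)\ge\epsilon$, and put $s=f_0(x)-f^*$ and $v=v(x)$. Since $0\le F_*\le F(x^*,M)=Q(t)$,
$$F(x,M)-F_*\ge Q(t+s)-Q(t)+v^2 .$$

If $s<0$, then $v=\mathcal R$, and $|s|\le\mathcal R/2$ by (A1). Also $0\le Q'(t)\le2\xi\le2\mathcal R/\kappa$. Therefore
$$
F(x,M)-F_*\ge\mathcal R^2-Q'(t)|s|-s^2\ge\Big(\frac34-\frac1\kappa\Big)\mathcal R^2\ge\frac{\mathcal R^2}\kappa .
$$

If $s\ge0$, put $\bar s=\min\{s,1\}$. We have $Q(t)-Q(a)\le\xi^2$. Monotonicity and Lemma 2.1 give $Q(t+s)-Q(t)\ge(\bar s+\xi)^2/\kappa-\xi^2$. Hence
$$
F(x,M)-F_*\ge\frac{\bar s^2+v^2}\kappa+\Big[\xi\Big(\frac{2\bar s}\kappa-\xi\Big)+\frac23v^2\Big].
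$$
The bracket is nonnegative if $\bar s\ge\epsilon/2$. Otherwise $v^2\ge3\epsilon^2/4$ and $\xi^2\le\epsilon^2/9$, so it is again nonnegative. Since $\bar s^2+v^2\ge\min\{\mathcal R,1\}^2$, (3) follows. Taking $\epsilon=0$ proves (i).

For (ii), let $k\ge0$ be the least integer with $\lambda r^k\le\epsilon/\kappa$. Then $r^k\ge\epsilon/(2\kappa)$. The $k$th stage in the construction of $j+\lambda C$ consists of $2^k$ intervals of length $\lambda r^k$, with left endpoints in $j+\lambda C$. All their points satisfy (7).

These intervals repeat with period $1$, so they occupy length $\lambda(2r)^k$ in every unit interval of $[0,\infty)$. Finally $\lambda\ge4r^2$, and (4) gives
$$\lambda(2r)^k\ge(2r)^{k+2}=r^{(k+2)\theta}\ge q(\kappa,\epsilon).\qquad\square$$

The theorem allows the bisection of OPFA to be replaced by sampling.

**Random Parameter Algorithm:**

**Step 1.** Choose $0<\epsilon\le1$, $\kappa>3$ and $a_1<f^*$. Define $P$ and $Q$ by (5).

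**Step 2.** Draw $M$ uniformly from $[a_1-1,a_1]$, and compute a global minimizer $x$ of $F(\cdot,M)$ on $Y$.

**Step 3.** If $v(x)<\epsilon$, return $x$. Otherwise repeat Step 2 with an independent draw.

**Corollary 2.3.** *Assume (A1) and that the subproblems have minimizers. Each draw is $(\kappa,\epsilon)$-appropriate with probability at least $q(\kappa,\epsilon)$. The expected number of draws is at most $1/q(\kappa,\epsilon)$, and the output satisfies $f_0(x)\le f^*$ and $v(x)<\epsilon$.*

*Proof.* By (3), an appropriate draw stops the algorithm, so the first two claims follow from Theorem 2.2. Every minimizer satisfies $Q(f_0(x)-M)\le F(x^*,M)=Q(f^*-M)$. As $M<f^*$, strict monotonicity gives $f_0(x)\le f^*$. □

## 3. Lower bounds on the condition number.

We begin with two inequalities for the constants in (4).

**Lemma 3.1.** *There is $A>0$ such that $\phi(s)=s^d+Acs^2$ satisfies*
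$$
\phi(x+y+1)-\phi(x)-\phi(y)\ge A\qquad(x,y\ge0),\tag{8}
$$
*and such that*
$$
s^{d-1}\ge A(1-cs)\qquad(s\ge1).\tag{9}
$$

*Proof.* Put $x_0=r/g$, so that $2x_0+1=1/g$. Define $A>0$ by
$$2Ac(x_0+1)=d\,[x_0^{d-1}-(2x_0+1)^{d-1}].$$
This says that $\phi'(x_0)=\phi'(2x_0+1)$. Let $G(x,y)$ be the left side of (8). By (4),
$$G(x_0,x_0)=g^{-d}(1-2r^d)+Acg^{-2}(1-2r^2)=A .$$

Since $G(x,y)\ge2Ac(x+y)-2(x+y)^d$ and $d<1$, the function $G$ attains its minimum on the quadrant. No minimizer has a zero coordinate, because $\phi'(0+)=+\infty$. At a minimizer we therefore have
$$\phi'(x)=\phi'(y)=\phi'(x+y+1).$$
Now $\phi'''>0$, so $\phi'$ takes each value at most twice. Hence $x=y$, and
$$\int_0^1\phi''(x+\tau(x+1))\,d\tau=0 .$$
This integral is strictly increasing in $x$ and vanishes at $x_0$. So the minimizer is $(x_0,x_0)$, which proves (8).

For $s\ge1$, apply (8) with $x=(s-1)/2$ and $y=0$. It gives
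$$A(1-cs)\le s^d\,[w^d-(1-w)^d],\qquad w=\frac{s+1}{2s}.$$
On $[1/2,1]$, the function $w^d-(1-w)^d$ is convex, with endpoint values $0$ and $1$. It is thus at most $2w-1=1/s$, which proves (9). □

The next lemma is the main step. It bounds the size of any set whose gaps obey the inequality found for $C$ in Lemma 2.1.

**Lemma 3.2.** *Let $E$ be a nonempty finite union of compact intervals, possibly degenerate, and let $h>0$. Suppose that $\sigma_E(a,b)\ge c(b-a)^2$ for all $a,b\in E$ with $b-a>h$. Then*
$$|E|\le h^{1-d}(\operatorname{diam}E)^d .$$

*Proof.* A *block* $B$ is a union of consecutive components of $E$. Write $s$ for its diameter and $\sigma$ for the sum of its squared gap lengths. For $\ell>0$, define
$$
U(B,\ell)=s^d-A\ell^{d-2}(\sigma-cs^2)=\ell^d\phi(s/\ell)-A\ell^{d-2}\sigma .
$$
We claim that
$$
h^{d-1}|B|\le U(B,\ell)\quad\text{whenever no gap of }B\text{ is longer than }\ell.\tag{10}
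$$
Taking $B=E$ and $\ell\to\infty$ then proves the lemma.

We use induction on the number of components. The case $s=0$ is trivial, so let $s>0$. If $\sigma\ge cs^2$, then $B$ has a gap and $U(B,\ell)$ is nondecreasing in $\ell$. In that situation it suffices to take $\ell$ equal to the length of a longest gap.

*Case 1: $s\le h$.* By hypothesis, this includes all blocks with one component. If $\sigma\le cs^2$, then $U(B,\ell)\ge s^d\ge h^{d-1}|B|$.

Otherwise let $\ell$ be the longest gap length and $w=s-|B|$ the total gap length. Then $\sigma\le\ell w$ and $\ell\le w\le s$. By (9),
$$
A\ell^{d-2}(\sigma-cs^2)\le w\,\ell^{d-1}A(1-cs/\ell)\le ws^{d-1}.
$$
Thus $U(B,\ell)\ge s^{d-1}|B|\ge h^{d-1}|B|$.

*Case 2: $s>h$.* Here $\sigma\ge cs^2$. Split $B$ at a longest gap, of length $\ell$, into blocks $B_1$ and $B_2$. Then $s=s_1+s_2+\ell$ and $\sigma=\sigma_1+\sigma_2+\ell^2$. By (8),
$$
U(B,\ell)-U(B_1,\ell)-U(B_2,\ell)=\ell^d\,[\phi(s/\ell)-\phi(s_1/\ell)-\phi(s_2/\ell)-A]\ge0 .
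$$
The induction hypothesis applies to $B_1$ and $B_2$ with this $\ell$, and (10) follows. □

For the rest of this section we also assume

**(A2)** $Y$ is open, all $f_i$ are $C^1$, and $f_0(X)\supset[f^*,f^*+1]$. For some $\epsilon_0\in(0,1/4]$, the set $Z=\{x\in Y:\mathcal R(x)\le\epsilon_0\}$ is compact and $\nabla f_0\ne0$ on $Z$.

The condition on $f_0(X)$ holds after scaling if $X$ is connected, as in [9], and $f_0$ is not constant on it. The gradient condition excludes problems whose solutions are already stationary for $f_0$. With $f=(f_1,\dots,f_m)$ and Jacobian $f'$, put
$$\Gamma=\max_{x\in Z}\frac{\|f'(x)\|}{\|\nabla f_0(x)\|},\qquad D=6\Gamma+10 .$$

**Lemma 3.3.** *Assume (A1) and (A2). Let $F$ be any normalized penalty, $\kappa>3$ and $0<\epsilon\le\epsilon_0$. Let $N$ be the closed $\epsilon$-neighborhood of $f^*-\mathcal M(\kappa,\epsilon)$. For every $a\in N$,*
$$
|Q'(a)|\le D\epsilon,\qquad Q(a+s)-Q(a)\ge\frac{s^2}\kappa-D\epsilon s\quad(2\epsilon\le s\le3/4).\tag{11}
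$$

*Proof.* Let $M\in\mathcal M(\kappa,\epsilon)$ and $t=f^*-M$. By (3) and the compactness of $Z$, the value $F_*$ is attained at a point $z$ with $\mathcal R(z)<\epsilon$.

Put $u=f_0(z)-M$, $y=f(z)$, and $\bar y=\min\{y,0\}$ componentwise. By (A1), the distance from $(u,y)$ to $(t,\bar y)$ is at most $2\epsilon$. Definition 2.1 and the continuity of $\nabla\Phi$ give $\nabla\Phi(t,\bar y)=(Q'(t),0)$. Hence
$$\|\nabla\Phi(u,y)-(Q'(t),0)\|\le4\epsilon .$$
Stationarity of $z$ means that $\partial_u\Phi(u,y)\nabla f_0(z)=-f'(z)^T\nabla_y\Phi(u,y)$. So $|\partial_u\Phi(u,y)|\le4\Gamma\epsilon$, and
$$|Q'(t)|\le4(\Gamma+1)\epsilon .$$
Taylor's inequality at $(t,\bar y)$ now gives $F_*\ge Q(t)-(8\Gamma+12)\epsilon^2$.

For $\epsilon\le s'\le1$, apply (3) to a feasible point with objective value $f^*+s'$. This yields
$$Q(t+s')-Q(t)\ge s'^2/\kappa-(8\Gamma+12)\epsilon^2 .$$
Let $|a-t|\le\epsilon$. Then $|Q'(a)|\le(4\Gamma+6)\epsilon$ and $|Q(a)-Q(t)|\le(4\Gamma+5)\epsilon^2$. For $2\epsilon\le s\le3/4$, the number $s'=a+s-t$ lies in $[\epsilon,1]$. Therefore
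$$
Q(a+s)-Q(a)\ge\frac{(s-\epsilon)^2}\kappa-(12\Gamma+17)\epsilon^2\ge\frac{s^2}\kappa-D\epsilon s .
$$
Both estimates extend to all of $N$ by continuity. □

**Theorem 3.4.** *Under the hypotheses of Lemma 3.3, let $J$ be any unit interval.*

*(i) For every $\gamma\in(0,1]$, the closed $\epsilon$-neighborhood of $\mathcal M(\kappa,\epsilon)$ meets $J$ in measure at most*
$$
\left(\frac{12D\kappa\epsilon}{\gamma}\right)^{\theta((1+\gamma)\kappa)}.
$$

*(ii) If $Q$ is convex, then $|\mathcal M(\kappa,\epsilon)\cap J|\le4D\kappa\epsilon$.*

*(iii) If $J\subset\mathcal M(\kappa,\epsilon)$, then $\kappa\ge1/(4D\epsilon)$.*

*Proof.* Let $E$ be the intersection of $N$ with one closed half of $f^*-J$, and suppose it is nonempty. Every component of $N$ has length at least $2\epsilon$, so $E$ is a finite union of compact intervals. Consider $a,b\in E$ with $s=b-a\ge2\epsilon$. Note that $s\le1/2$.

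(i) By (11), $Q'(u)\le D\epsilon+2\operatorname{dist}(u,E)$ for all $u$. Put $\xi=s/(\kappa-1)$, so that $s+\xi\le3s/2\le3/4$. Integrating from $a$ to $b+\xi$, and using (6) and (11), we get
$$
\frac{(s+\xi)^2}\kappa-D\epsilon(s+\xi)\le Q(b+\xi)-Q(a)\le D\epsilon(s+\xi)+\tfrac12\sigma_E(a,b)+\xi^2 .
$$
Since $(s+\xi)^2/\kappa-\xi^2=s^2/(\kappa-1)$, it follows that
$$\tfrac12\sigma_E(a,b)\ge\frac{s^2}{\kappa-1}-3D\epsilon s .$$

Let $\kappa'=(1+\gamma)\kappa$ and $h=6D\kappa\epsilon/\gamma$, which exceeds $2\epsilon$. We have
$$\frac1{\kappa-1}-\frac1{\kappa'-1}\ge\frac\gamma{2\kappa}=\frac{3D\epsilon}h .$$
Thus $\sigma_E(a,b)\ge2s^2/(\kappa'-1)$ whenever $s>h$. Lemma 3.2, with $\kappa'$ in place of $\kappa$, gives $|E|\le h^{\theta(\kappa')}2^{-d(\kappa')}$. The two halves together have measure at most $(2h)^{\theta(\kappa')}$, as claimed.

(ii), (iii) In either case $Q'\le D\epsilon$ on $[a,b]$. Then (11) gives $s\le2D\kappa\epsilon$. So $\operatorname{diam}E\le2D\kappa\epsilon$ for each half, and both claims follow. □

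Let $\pi(\kappa,\epsilon)$ be the supremum of $|\mathcal M(\kappa,\epsilon)\cap J|$ over all normalized penalties and all unit intervals $J$. Combining Theorems 2.2 and 3.4 gives the main result.

**Theorem 3.5.** *Assume (A1) and (A2).*

*(i) For fixed $\kappa>3$, we have $\pi(\kappa,\epsilon)=\epsilon^{1-d(\kappa)+o(1)}$ as $\epsilon\to0$.*

*(ii) For fixed $p\in(0,1)$, as $\epsilon\to0$,*
$$
\inf\{\kappa>3:\pi(\kappa,\epsilon)\ge p\}=(1+o(1))\left(\frac{\log_2(1/\epsilon)}{\ln(1/p)}\right)^2 .
$$

*(iii) For $\kappa>3$, the maximum Hausdorff dimension of $\mathcal M(\kappa,0)$ over all normalized penalties is $d(\kappa)$.*

*In each case the stated value is achieved by the functions (5).*

*Proof.* (i) Take logarithms in Theorem 2.2(ii) and Theorem 3.4(i). Let $\epsilon\to0$ and then $\gamma\to0$, using the continuity of $\theta$.

(ii) By (2), $\theta(\kappa)\sim1/(\sqrt\kappa\ln2)$ as $\kappa\to\infty$. Fix $\alpha>0$ and put $\kappa=(\alpha\log_2(1/\epsilon))^2$. As $\epsilon\to0$,
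$$\theta(\kappa)\ln(1/\epsilon)\to1/\alpha,\qquad\theta(\kappa)\ln\kappa\to0,\qquad r\to1/2 .$$
Hence $q(\kappa,\epsilon)\to e^{-1/\alpha}$, while the bound in Theorem 3.4(i) tends to $e^{-1/(\alpha\sqrt{1+\gamma})}$. As $\gamma$ is arbitrary, $\pi(\kappa,\epsilon)\to e^{-1/\alpha}$.

This limit is above $p$ when $\alpha>1/\ln(1/p)$ and below $p$ when $\alpha<1/\ln(1/p)$. The claim follows because $\pi$ is nondecreasing in $\kappa$.

(iii) We have $\mathcal M(\kappa,0)\subset\mathcal M(\kappa,\epsilon)$ for every $\epsilon$. By Theorem 3.4(i), the $\epsilon$-neighborhood of any bounded part of $\mathcal M(\kappa,0)$ has measure $O(\epsilon^{1-d((1+\gamma)\kappa)})$. That part therefore has upper box dimension, and hence Hausdorff dimension, at most $d((1+\gamma)\kappa)$ [5]. Take a countable union and let $\gamma\to0$. Theorem 2.2(i) gives equality for (5). □

**Remark 1.** The uniform distribution of $M$ is no restriction in the worst case. Replacing $f_0$ by $f_0+\tau$ translates $\mathcal M(\kappa,\epsilon)$ by $\tau$. Suppose that $(\Phi,M)$ is drawn from any distribution independent of $\tau$, with a jointly measurable success event. By Fubini's theorem, there is $\tau\in[0,1]$ for which the success probability is at most the bound in Theorem 3.4(i).

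**Remark 2.** For a given $J$, the proof of Theorem 3.4 uses the Lipschitz bound on $\nabla\Phi$ only on a bounded box. After normalization on that box, part (ii) therefore covers the convex function $Q(t)=a^{\alpha t^2}-1$ used in the experiments of [9], as well as $Q(t)=t^2$.

**Remark 3.** The gain in conditioning necessarily comes with nearly stationary points. Suppose that $M$ and $M-s$ are both $(\kappa,\epsilon)$-appropriate, with $0<s\le1$. By (11), every feasible $x$ with $f_0(x)=f^*+s$ satisfies $\|\nabla F(x,M)\|\le D\epsilon\|\nabla f_0(x)\|$. For (5), every feasible $x$ with $f_0(x)-M\in K$ is exactly stationary. Theorem 2.2 thus concerns subproblems solved globally, as in OPFA. It gives no guarantee for the modified OPFA of [9], which tests only the gradient.

## 4. Numerical examples.

The numbers below are evaluations of the proved formulas. We use the linear program
$$
(P4.1)\qquad\min\ x\quad\text{s.t.}\quad-2x\le0,
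$$
with $Y=R$. It satisfies (A1) and (A2) with $\epsilon_0=1/4$, $\Gamma=2$ and $D=22$.

**Example 4.1.** Take the normalized quadratic penalty $\Phi(u,y)=\epsilon u+\max\{y,0\}^2$, with $0<\epsilon\le1/4$. For $x\ge0$ we have $F(x,M)-F(0,M)=\epsilon\mathcal R(x)$. For $x<0$ with $\mathcal R(x)\ge\epsilon$, this difference is at least $\mathcal R(x)^2/2$. Every $M$ is therefore $(1/\epsilon,\epsilon)$-appropriate, so the order $1/\epsilon$ in Theorem 3.4(ii) and (iii) is attained.

**Example 4.2.** For $\kappa=15$, the set $C$ is the middle-thirds Cantor set and $\lambda=1/2$. Since $1/4\in C$, the parameter $M=-1/8$ is $(15,0)$-appropriate. The function
$$F(x,-1/8)=Q(x+1/8)+4\max\{-x,0\}^2$$
has a Lipschitz derivative, and its unique minimizer is the solution $x^*=0$. The $(15,0)$-appropriate parameters have dimension $\ln2/\ln3$, and no normalized penalty has a larger set in the sense of dimension.

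**Example 4.3.** Table 4.1 takes $\epsilon=10^{-12}$. It compares the success probability $q(\kappa,\epsilon)$ guaranteed for (5) with the bound $88\kappa\epsilon$ for every convex $Q$.

Table 4.1

| $\kappa$ | $r$ | $d(\kappa)$ | Functions (5): at least | Convex $Q$: at most |
|---|---|---|---|---|
| 8 | 1/4 | 0.500 | $6.2\cdot10^{-8}$ | $7.1\cdot10^{-10}$ |
| 15 | 1/3 | 0.631 | $4.7\cdot10^{-6}$ | $1.4\cdot10^{-9}$ |
| 99 | 4/9 | 0.855 | $6.6\cdot10^{-3}$ | $8.8\cdot10^{-9}$ |
| 9999 | 49/99 | 0.986 | $0.56$ | $8.8\cdot10^{-7}$ |

## 5. Conclusions.

Under (A1) and (A2), the freedom to choose $Q$ in (1) lowers the quadratic-growth condition number from order $1/\epsilon$ to order $\log^2(1/\epsilon)$, at any fixed success probability in $(0,1)$. No normalized penalty improves the leading constant. Bisection needs about $\log_2(1/\epsilon)$ subproblems to shrink a unit bracket to width $\epsilon$. When a single random parameter must succeed with probability $1/e$, the same number reappears as the square root of the optimal condition number.
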